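# A Short Proof of Exponential Convergence for Preconditioned Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alrachid, Mones and Ortner showed that, for a confining potential, preconditioned overdamped Langevin dynamics converges exponentially at a rate given by the first non-zero eigenvalue of the Fokker–Planck operator. We prove this theorem with one integration by parts, the fundamental theorem of calculus on small cubes, and a dimension count. No Poincaré inequality or compactness theorem is quoted. We also give short proofs of their formula for the spectrum of a quadratic model and, after necessary sign corrections, of their results on the Poisson equation and the asymptotic variance.

## 1. Introduction

Averages with respect to a Gibbs measure
$$\mu(dx)=\varphi_\infty(x)\,dx,\qquad \varphi_\infty=e^{-E},\qquad x\in\mathbb R^N,$$
are often computed by running a diffusion that leaves $\mu$ invariant. The cost depends on how fast the law of the diffusion approaches $\mu$, and on how much its time averages fluctuate. Alrachid, Mones and Ortner [1] studied how a preconditioner affects both.

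Our aim is to simplify the proof of their convergence theorem [1, Theorem 1], which we regard as their main general result. We keep its hypotheses and all its conclusions. We then treat their other three theorems. Throughout, $E\in C^2(\mathbb R^N)$, and a constant has been added to $E$ so that $\int e^{-E}=1$.

### 1.1. Preconditioned Langevin Algorithm

Fix a symmetric positive definite matrix $P$ and consider
$$dX_t=-P^{-1}\nabla E(X_t)\,dt+\sqrt2\,P^{-1/2}dW_t. \tag{1.1}$$
The generator is $\mathcal L_Pf=e^{E}\operatorname{div}(e^{-E}P^{-1}\nabla f)$. The density $\varphi_t$ of $X_t$ solves
$$\partial_t\varphi_t=\mathcal L_P^*\varphi_t:=\operatorname{div}\big(P^{-1}(\nabla\varphi_t+\varphi_t\nabla E)\big). \tag{1.2}$$
The convergence theorem asserts two things: $\varphi_t\to\varphi_\infty$ exponentially, and the rate is an eigenvalue of $-\mathcal L_P^*$.

### 1.2. Earlier Proofs

In [1] the Poincaré inequality for $\mu$ is quoted from Villani [18, §A.19]. The shortest proof of that inequality known to us is due to Bakry, Barthe, Cattiaux and Guillin [2]; see also [4, Theorem 3.1] and the recent account [16]. It combines an integration by parts with a Poincaré inequality for $\mu$ on a large ball, which is obtained by comparing $\mu$ with Lebesgue measure. This gives a positive rate, but not an eigenvalue.

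The eigenvalue comes from a separate compactness theorem. One either uses a compact Sobolev embedding, or passes to a Schrödinger operator and applies the discreteness criterion of Friedrichs [9]. See [10] for this reduction and [17] for a short proof of the criterion.

We replace the ball inequality, the comparison of weights and the compactness theorem by a single estimate, Lemma 1. It says that a function of low energy is controlled by finitely many integrals. Both assertions of the theorem follow at once, for every $P$.

The ingredients are classical. Identity (5.2) is the ground state transform, which also underlies the estimate of Deuschel and Stroock [6] used in [18]. Cutting space into cubes is the Neumann bracketing of Weyl and Courant [5, Ch. VI], and Molchanov's criterion [14] is likewise formulated on cubes. What we offer is the shorter route through these ideas. Unlike [2], it gives no numerical lower bound for the gap, and the theorem asserts none.

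### Outline

Section 2 fixes notation. Section 3 states the convergence theorem and the spectral formula, and Section 4 the results on time averages. The proofs are collected in Section 5, where the main theorem occupies Sections 5.1 and 5.2.

## 2. Preliminaries

### 2.1. Coordinate transformation

In the variable $z=P^{1/2}x$, equation (1.1) becomes the dynamics with preconditioner $I$ and potential $E^P(z)=E(P^{-1/2}z)$. We write $\psi_t,\psi_\infty$ for the densities in this variable. Changing variables gives
$$\|\psi_t-\psi_\infty\|_{L^2(\psi_\infty^{-1})}=\|\varphi_t-\varphi_\infty\|_{L^2(\varphi_\infty^{-1})}=\|\varphi_t/\varphi_\infty-1\|, \tag{2.1}$$
where $\|\cdot\|$ always denotes the norm of $L^2(\mu)$.

### 2.2. The generator

Let $\mathcal D=\{f\in H^1_{\rm loc}: f,|\nabla f|\in L^2(\mu)\}$. Fix $\chi\in C_c^\infty(\{|x|<2\})$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $\chi_R=\chi(\cdot/R)$. Multiplying by $\chi_R$ and mollifying shows that $C_c^\infty$ is dense in $\mathcal D$.

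As usual, $-\mathcal L_P$ is realised as the self-adjoint operator $A\ge0$ of the closed form $\mu(\nabla f\cdot P^{-1}\nabla g)$ on $\mathcal D$. If $\bar p$ is the largest eigenvalue of $P$, then
$$\|\nabla f\|^2\le \bar p\,\mu(fAf),\qquad f\in\operatorname{Dom}A. \tag{2.2}$$
In particular, $\ker A$ consists exactly of the constants.

Multiplication by $\varphi_\infty$ is unitary from $L^2(\mu)$ onto $L^2(\varphi_\infty^{-1})$, and $\mathcal L_P^*(\varphi_\infty f)=\varphi_\infty\mathcal L_Pf$. So $-\mathcal L_P^*$ is unitarily equivalent to $A$, and the solution of (1.2) is given by
$$\varphi_t/\varphi_\infty=e^{-tA}(\varphi_0/\varphi_\infty). \tag{2.3}$$

This is the framework of [1]. It agrees with the stochastic description: (1.1) does not explode, $X_t$ has a density for $t>0$, and $T_tf(x):=\mathbb E_xf(X_t)$ equals $e^{-tA}f$. These standard facts need no confinement assumption. Appendix A recalls their proof.

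## 3. Exponential convergence to the invariant measure

**Theorem 1.** *Suppose that*
$$\tfrac12|\nabla E(x)|^2-\Delta E(x)\to+\infty\qquad\text{as }|x|\to\infty. \tag{3.1}$$
*Then, for every $P$, the operator $-\mathcal L_P^*$ has discrete spectrum and a smallest non-zero eigenvalue $\lambda_P>0$. For every probability density $\varphi_0\in L^2(\varphi_\infty^{-1})$ and all $t\ge0$,*
$$\|\varphi_t-\varphi_\infty\|^2_{L^2(\varphi_\infty^{-1})}\le e^{-2\lambda_Pt}\,\|\varphi_0-\varphi_\infty\|^2_{L^2(\varphi_\infty^{-1})}.$$
*The same bound holds with $\psi$ in place of $\varphi$.*

*Proof.* See Section 5.2. ∎

The bound stated in [1] has the larger factor $e^{-\lambda_Pt}$, so it follows. For quadratic potentials all the eigenvalues can be listed.

**Theorem 2.** *Let $E(x)=\frac12x^THx+\mathrm{const}$ with $H$ symmetric positive definite, and let $h_1,\dots,h_N$ be the eigenvalues of $H_P=P^{-1/2}HP^{-1/2}$. The spectrum of $-\mathcal L_P$, and of $-\mathcal L_P^*$, listed with multiplicity, is*
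$$k_1h_1+\dots+k_Nh_N,\qquad k\in\{0,1,2,\dots\}^N.$$
*In particular, $\lambda_P=\min_jh_j$.*

*Proof.* See Section 5.3. ∎

This formula is well known; see [13] for a more general version. The proof in [1] goes through Weyl quantisation, and the textbook proof through completeness of the Hermite polynomials. We use instead the physicists' device of reading off the levels of an oscillator from its partition function (cf. [8]). Here it reduces to a linear change of variables.

## 4. Analysis of the asymptotic variance

The hypotheses of this section concern $E^P$. By Section 2.1 we may therefore work in the variable $z$, rename it $x$, and take $P=I$. We write $\mathcal L=\mathcal L_I$ and assume that, for some $\beta\in(0,1)$,
$$\liminf_{|x|\to\infty}\big[(1-\beta)|\nabla E|^2-\Delta E\big]>0. \tag{4.1}$$

**Theorem 3.** *Under (4.1) there is $c>0$ with the following property. Every measurable $f$ with $f^2\le e^{\beta E}$ lies in $L^2(\mu)$, and the Poisson equation*
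$$-\mathcal L\phi=f-\mu(f),\qquad\mu(\phi)=0,$$
*has exactly one strong solution in $L^2(\mu)$. It satisfies $\phi^2\le c\,e^{\beta E}$.*

*Proof.* See Section 5.4. ∎

**Theorem 4.** *In the setting of Theorem 3, and for every initial law,*
$$\sqrt t\,\Big(\frac1t\int_0^tf(X_s)\,ds-\mu(f)\Big)\xrightarrow{D}\mathcal N(0,\sigma^2),\qquad\sigma^2=2\mu(|\nabla\phi|^2)<\infty.$$
*Moreover, $\sigma^2>0$ unless $f$ is almost everywhere constant.*

*Proof.* See Section 5.5. ∎

The usual proofs rest on Foster–Lyapunov theory and the martingale central limit theorem [3, 7, 12]. Ours use neither. We apply the perturbed test function method of [15] directly to the characteristic function.

**Remark 1 (Signs).** Theorems 3 and 4 are printed in [1] with $+\Delta E$ in (4.1) and with $e^{-\beta E}$ in place of $e^{\beta E}$. The signs above are those of Duncan, Lelièvre and Pavliotis [7, §2]. The printed versions are false, as two examples show.

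(i) Take $N=1$, $E=x^2/2+\mathrm{const}$ and $f=e^{-\beta E/2}$. Any solution of the Poisson equation satisfies
$$\phi'(x)=e^{E(x)}\Big(C+\int_x^\infty(f-\mu(f))e^{-E}\Big).$$
As $x\to+\infty$, this is asymptotic to $Ce^{E}$ if $C\ne0$, and to $-\mu(f)/x$ if $C=0$. So $\phi$ is unbounded, and $\phi^2\le ce^{-\beta E}$ fails.

(ii) Take $N=2$ and $E=\frac12(1+x_1^2)^2x_2^2+\mathrm{const}$. Then $e^{-E}$ is integrable and $\Delta E\ge1$, so the printed hypothesis holds. Let $f=\operatorname{sign}(x_1)e^{-\beta E/2}$, which has mean zero, and let $g_R$ be $x_1$ truncated at $\pm R$. Suppose $-\mathcal L\phi=f$ with $\|\nabla\phi\|<\infty$. Testing with $\chi_ng_R$ and letting $n\to\infty$ gives $\mu(fg_R)\le\|\nabla\phi\|$. But $\mu(fg_R)$ is a fixed positive multiple of $\int\min(|s|,R)(1+s^2)^{-1}ds$, which tends to infinity with $R$. So $\mu(|\nabla\phi|^2)$ is infinite for every solution.

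## Conclusion

Confinement is used only to ensure that finitely many cubes cover the region where an effective potential is small. Counting these cubes yields both the gap and the eigenvalue. The preconditioner enters this count only through the constant in (2.2). The dependence of the asymptotic variance on particular observables, which the examples of [1] explore, is not reconsidered here.

## 5. Proofs

### 5.1. Preliminaries for Theorem 1

Let $Q$ be a coordinate cube of side $\delta$, and let $u\in C^1(\mathbb R^N)$. Pass from $x\in Q$ to $y\in Q$ one coordinate at a time. The fundamental theorem of calculus and the Cauchy–Schwarz inequality give
$$(u(x)-u(y))^2\le N\delta\sum_{j=1}^N\int|\partial_ju(y_1,\dots,y_{j-1},s,x_{j+1},\dots,x_N)|^2\,ds,$$
where $s$ runs over the $j$-th side of $Q$. Integrating over $x,y\in Q$ and dividing by $2\delta^N$, we get
$$\int_Qu^2\le N\delta^2\int_Q|\nabla u|^2+\delta^{-N}\Big(\int_Qu\Big)^2. \tag{5.1}$$

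**Lemma 1.** *Assume (3.1). For every $\Lambda>0$ there are cubes $Q_1,\dots,Q_m$ and a constant $C$ such that*
$$\Lambda\|f\|^2\le\|\nabla f\|^2+C\sum_{i=1}^m\Big(\int_{Q_i}fe^{-E/2}\Big)^2\qquad\text{for all }f\in\mathcal D.$$

*Proof.* By density we may take $f\in C_c^\infty$. Put $u=fe^{-E/2}$ and $V=\frac14|\nabla E|^2-\frac12\Delta E$. Then $e^{-E/2}\nabla f=\nabla u+\frac12u\nabla E$. Squaring, and integrating the cross term by parts,
$$\|f\|^2=\int u^2,\qquad\|\nabla f\|^2=\int|\nabla u|^2+\int Vu^2. \tag{5.2}$$

By (3.1), the set $\{V<\Lambda\}$ is bounded, and $\Lambda-V\le K$ for some $K>0$. Cover this set by finitely many non-overlapping coordinate cubes $Q_i$ of side $\delta=(NK)^{-1/2}$. By (5.1),
$$\int(\Lambda-V)u^2\le K\sum_i\int_{Q_i}u^2\le\int|\nabla u|^2+K\delta^{-N}\sum_i\Big(\int_{Q_i}u\Big)^2 .$$
In view of (5.2), this is the claim. ∎

### 5.2. Proof of Theorem 1

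For $s>0$, let $F_s$ be the spectral subspace of $A$ for $[0,s]$. By (2.2), every $f\in F_s$ satisfies $\|\nabla f\|^2\le\bar ps\|f\|^2$. Lemma 1 with $\Lambda=\bar ps+1$ then gives
$$\|f\|^2\le C\sum_{i=1}^m\Big(\int_{Q_i}fe^{-E/2}\Big)^2,\qquad f\in F_s.$$
An element of $F_s$ is thus determined by $m$ linear functionals, so $\dim F_s\le m$.

Since $s$ is arbitrary, $A$ has an orthonormal basis of eigenfunctions $e_n$, with eigenvalues $\lambda_0\le\lambda_1\le\dots\to\infty$. The kernel consists of the constants, so we may take $e_0=1$, and $\lambda_P:=\lambda_1>0$.

The function $\varphi_0/\varphi_\infty-1$ has mean zero, so it equals $\sum_{n\ge1}c_ne_n$. By (2.3),
$$\|\varphi_t/\varphi_\infty-1\|^2=\sum_{n\ge1}e^{-2\lambda_nt}c_n^2\le e^{-2\lambda_Pt}\,\|\varphi_0/\varphi_\infty-1\|^2 .$$
By (2.1), this proves the theorem. ∎

### 5.3. Proof of Theorem 2

By Section 2.1 we may take $P=I$ and $H=H_P$. Condition (3.1) holds, so we have the eigenbasis of Section 5.2.

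Fix $t>0$ and put $M=e^{-tH}$. Solving (1.1) gives $X_t=MX_0+G$, where $G$ is independent of $X_0$ and has a density $g$. The kernel of $e^{-tA}$ with respect to $\mu$ is therefore $k(x,y)=g(y-Mx)/\varphi_\infty(y)$, and it is symmetric by self-adjointness. Hence
$$\iint k^2\,d\mu\,d\mu=\iint g(y-Mx)\,g(x-My)\,dx\,dy=\frac1{\det(I-M^2)},$$
because the map $(x,y)\mapsto(x-My,\,y-Mx)$ has determinant $\det(I-M^2)$.

By Parseval's identity, the left side equals $\sum_n\|e^{-tA}e_n\|^2$. Thus
$$\sum_ne^{-2t\lambda_n}=\prod_{j=1}^N\frac1{1-e^{-2th_j}}=\sum_{k}e^{-2t(k_1h_1+\dots+k_Nh_N)}\qquad\text{for all }t>0.$$
Letting $t\to\infty$ shows that the smallest exponents on the two sides agree. Cancel them and repeat. ∎

### 5.4. Proof of Theorem 3

Put $V_\beta=\beta\big((1-\beta)|\nabla E|^2-\Delta E\big)$, so that $\mathcal Le^{\beta E}=-V_\beta e^{\beta E}$. By (4.1), $V_\beta\ge\Lambda>0$ outside some ball $B$ centred at the origin.

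**Lemma 2.** *Under (4.1), the spectrum of $A$ lies in $\{0\}\cup[\lambda,\infty)$ for some $\lambda>0$. Moreover, $E(x)\to\infty$ as $|x|\to\infty$, and $\mu(e^{\beta E})<\infty$.*

*Proof.* With $u=fe^{-\beta E}$ and $w=e^{(2\beta-1)E}$, the computation behind (5.2) gives
$$\|f\|^2=\int u^2w,\qquad\|\nabla f\|^2=\int(|\nabla u|^2+V_\beta u^2)\,w.$$
All cubes of side $\delta\le1$ meeting $B$ lie in a fixed ball, on which $0<w_-\le w\le w_+$. Take $K>0$ with $\Lambda-V_\beta\le K$, and $\delta\le1$ with $NKw_+\delta^2\le w_-$. Covering $B$ as before and using (5.1),
$$\int(\Lambda-V_\beta)u^2w\le\int|\nabla u|^2w+Kw_+\delta^{-N}\sum_i\Big(\int_{Q_i}u\Big)^2.$$
As in Section 5.2, $\dim F_s<\infty$ for $s<\Lambda$. So $0$ is isolated in the spectrum.

Outside $B$ we have $\Delta e^{-E}=(|\nabla E|^2-\Delta E)e^{-E}\ge0$. For large $|x|$, therefore, $e^{-E(x)}$ is at most its average over the unit ball about $x$. This average tends to zero by integrability, so $E\to\infty$.

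Let $U=e^{\beta E}$, and let $\eta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\eta(U/n)$ has compact support, and integration by parts gives
$$\mu\big(V_\beta U\eta(U/n)\big)=n^{-1}\mu\big(\eta'(U/n)|\nabla U|^2\big)\le0.$$
Letting $n\to\infty$ gives $\Lambda\,\mu(U1_{B^c})\le\mu(|V_\beta|U1_B)<\infty$. ∎

We use interior elliptic regularity in the following form [11, Chs. 8–9]. If $h\in H^1_{\rm loc}$ solves $\mathcal Lh=g$ weakly and $g$ is locally bounded, then $h\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and
$$\sup_B|h|\le C\big(\|h\|_{L^2(2B)}+\sup_{2B}|g|\big),$$
with $C$ depending only on $E$ and $B$.

We also use the standard cut-off argument. Suppose that $h\in W^{2,2}_{\rm loc}$, that $v$ is either $h$ or $h_+$, that $v\in L^2(\mu)$, and that $v\mathcal Lh\ge0$. Then
$$0\le\mu(\chi_R^2\,v\,\mathcal Lh)=\|v\nabla\chi_R\|^2-\|\nabla(\chi_Rv)\|^2. \tag{5.3}$$
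Since $\|v\nabla\chi_R\|\to0$ as $R\to\infty$, the function $v$ is constant.

*Existence and uniqueness.* By Lemma 2, $f\in L^2(\mu)$, and there is $\phi\in\operatorname{Dom}A$ with
$$A\phi=f-\mu(f),\qquad\mu(\phi)=0,\qquad\|\phi\|\le\|f\|/\lambda.$$
By regularity it is a strong solution. Applying (5.3) to the difference of two solutions gives uniqueness.

*The pointwise bound.* Put $Y=e^{\beta E/2}$, which is bounded away from zero. Then $|f-\mu(f)|\le C_1Y$ everywhere, and $|\phi|\le C_1Y$ on $B$ by regularity, with $C_1$ independent of $f$. Outside $B$,
$$-\mathcal LY=V_{\beta/2}Y\ge\tfrac12V_\beta Y\ge\tfrac12\Lambda Y.$$
Let $C_2=C_1\max(1,2/\Lambda)$ and $h=\pm\phi-C_2Y$. Then $h\le0$ on $B$, $\mathcal Lh\ge0$ outside $B$, and $h_+\le|\phi|$. By (5.3), $h_+$ is constant, hence zero. So $\phi^2\le C_2^2e^{\beta E}$. ∎

### 5.5. Proof of Theorem 4

Subtracting a constant, we assume $\mu(f)=0$. Put $a=\mu(f\phi)=\|\nabla\phi\|^2$, which is finite and vanishes only if $f=0$ almost everywhere. For real $\varepsilon$, let
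$$S_t=\int_0^tf(X_s)\,ds,\qquad v_t(x)=\mathbb E_xe^{i\varepsilon S_t}.$$
Since $e^{i\varepsilon S_t}=1+i\varepsilon\int_0^tf(X_s)e^{i\varepsilon(S_t-S_s)}ds$, the Markov property gives
$$v_t=1+i\varepsilon\int_0^te^{-(t-s)A}(fv_s)\,ds\qquad\text{in }L^2(\mu). \tag{5.4}$$
As $|v_s|\le1$, the spectral gap yields $\|v_t-\mu(v_t)\|\le|\varepsilon|\,\|f\|/\lambda$ for all $t$.

Pairing (5.4) with $g\in\operatorname{Dom}A$ and differentiating gives $\frac d{dt}\mu(gv_t)=\mu\big((i\varepsilon fg-Ag)v_t\big)$. For $g=1+i\varepsilon\phi$ the terms of order $\varepsilon$ cancel. Thus $q_t:=\mu\big((1+i\varepsilon\phi)v_t\big)$ satisfies
$$q_0=1,\qquad q_t'=-\varepsilon^2\mu(f\phi\,v_t).$$

For small $\varepsilon$ we have $\|v_t-q_t\|\le C|\varepsilon|$ and $|v_t-q_t|\le3$, uniformly in $t$. Hence, for every $K>0$,
$$r(\varepsilon):=\sup_t\big|\mu\big(f\phi\,(v_t-q_t)\big)\big|\le CK|\varepsilon|+3\mu\big(|f\phi|1_{\{|f\phi|>K\}}\big).$$
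Since $f\phi\in L^1(\mu)$, it follows that $r(\varepsilon)\to0$ as $\varepsilon\to0$.

Now $|q_t'+a\varepsilon^2q_t|\le\varepsilon^2r(\varepsilon)$, and so $|q_t-e^{-a\varepsilon^2t}|\le\varepsilon^2t\,r(\varepsilon)$. Taking $\varepsilon=\theta/\sqrt t$, we conclude that
$$\mathbb E_xe^{i\theta S_t/\sqrt t}\to e^{-a\theta^2}\qquad\text{in }L^2(\mu).$$
These functions are bounded by $1$, so their integrals against any probability measure $\nu\ll\mu$ converge as well. Lévy's continuity theorem proves the claim for such initial laws, with $\sigma^2=2a$.

For a general initial law, apply this to the process restarted at time $1$, since $X_1$ has a density. The omitted term $S_1/\sqrt t$ tends to zero because $f$ is locally bounded. ∎

## Appendix A. The process and its semigroup

We verify the standard facts recalled in Section 2.2, which [1] takes for granted. By Section 2.1 we may take $P=I$. The drift is locally Lipschitz, so (1.1) has a unique solution up to $\zeta=\lim\tau_n$, where $\tau_n$ is the exit time from $B_n=\{|x|<n\}$.

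*Densities.* Before $\tau_n$ the process agrees with a diffusion with bounded drift. By Girsanov's theorem, the law of $X_t$ on $\{t<\zeta\}$ is therefore absolutely continuous for $t>0$.

*Non-explosion.* Let $h_n$ be the classical solution of $\mathcal Lh_n=h_n$ in $B_n$ with boundary value $1$ [11, Theorem 6.14]. Itô's formula gives $h_n(x)=\mathbb E_xe^{-\tau_n}\ge\mathbb E_xe^{-\zeta}$. Also, $h_n$ minimises $\int_{B_n}(h^2+|\nabla h|^2)\,d\mu$ for these boundary values. Comparison with $1-\chi_{n/2}$ shows that the minimum tends to zero. So $\zeta=\infty$ almost surely, from almost every starting point. Restarting at time $t>0$ and using absolute continuity gives $\mathbb P_x(t<\zeta<\infty)=0$ for every $x$. Now let $t\downarrow0$.

*The semigroup.* For $\alpha>0$ and $g\in C_c^\infty$, let $h=(\alpha+A)^{-1}g$. Testing with $(\pm h-\alpha^{-1}\sup|g|)_+$ shows that $h$ is bounded, and $h\in C^2$ by interior regularity [11, Theorem 9.19]. Itô's formula gives $h=\int_0^\infty e^{-\alpha t}T_tg\,dt$. By uniqueness of Laplace transforms, $T_tg=e^{-tA}g$. Hence $\mu$ is invariant, $T_t$ is a contraction on $L^2(\mu)$, and the identity extends by density.
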